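# A SHORT PROOF OF THE EXACT DISTRIBUTION OF THE MULTIVARIATE REGRESSION PIVOT UNDER FIXED-POSTERIOR PREDICTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moura, Klein, Coelho and Sinha found the exact distribution of a determinantal pivot for the coefficients of a multivariate regression, when only synthetic data generated by Fixed-Posterior Predictive Sampling (FPPS) are released. Their proof integrates five matrices out of a joint density. This paper proves the same theorem, at full strength, without computing a density. Given the posterior draw of the covariance matrix, the estimation error is a sum of three independent normal matrices, and the two Wishart matrices in the theorem can be read off the sampling scheme. The argument covers both of their procedures and their tests for linear combinations of the coefficients. It also shows that the four classical test criteria, previously reported to be non-pivotal under FPPS, are pivotal.

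**Key-Words:** Exact inference; Pivotal quantity; Posterior predictive sampling; Synthetic data; Wishart distribution.

**AMS Subject Classification:** 62H10, 62H15, 62J05, 62E15.

## 1. INTRODUCTION

An agency that cannot publish confidential records may publish synthetic ones, drawn from a model fitted to the records. An analyst of such data must allow for the randomness of the synthesis as well as that of the original sample.

This approach to disclosure control goes back to Little [8] and Rubin [16], and Reiter [15] gave large-sample rules for combining several partially synthetic datasets. Klein and Sinha [6] obtained exact methods for one dataset generated by Posterior Predictive Sampling (PPS), including regression with a single response. Moura, Klein, Coelho and Sinha [10] treated several responses and introduced FPPS, in which one posterior draw generates all the released datasets; see also [9]. Related work deals with multiple PPS releases for one response [7], Plug-in Sampling [5, 11] and Bayesian analysis [4].

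The objective here is a simpler proof of the main result of [10], its Theorem 2.2, which gives the distribution of the pivot behind the tests and confidence sets of that paper. No result of [10] is assumed. The tools are three textbook facts about normal samples, all of which the original proof also uses.

The model is as follows. The covariates form a fixed $p\times n$ matrix $X=(x_1,\dots,x_n)$ of rank $p$. The confidential responses form an $m\times n$ matrix $Y$ with independent columns $y_i\sim N_m(B'x_i,\Sigma)$, where $\Sigma$ is positive definite and $n\ge m+p$. The usual estimators are

$$\hat B=(XX')^{-1}XY',\qquad S=\frac1{n-p}(Y-\hat B'X)(Y-\hat B'X)'. \tag{1.1}$$

Throughout, $W_m(\Psi,d)$ is the Wishart distribution with scale $\Psi$ and $d$ degrees of freedom, $|\cdot|$ is the determinant, square roots are symmetric positive definite, and $\overset{st}{\sim}$ denotes equality in distribution.

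Section 2 describes the sampling scheme and states the results. Section 3 compares the two proofs and credits the ideas used, and Section 4 concludes. The main proof is in Appendix A. Appendix B contains two complements on which it does not depend.

## 2. EXACT DISTRIBUTIONS FOR SINGLE AND MULTIPLE IMPUTATION

For the prior $\pi(B,\Sigma)\propto|\Sigma|^{-\alpha/2}$ and $M\ge1$ released datasets, put

$$\kappa=n+\alpha-p-m-1,\qquad c=\frac{M+1}{M}.$$

The number $\alpha$ need not be an integer. It is only assumed that $\kappa>m-1$, that is, $n+\alpha>p+2m$. This is exactly the condition for the posterior to be proper, and it includes the range $n+\alpha>p+2m+2$ of the main results of [10].

FPPS makes three successive draws:

$$\tilde\Sigma^{-1}\mid Y\ \sim\ W_m\big(\{(n-p)S\}^{-1},\kappa\big), \tag{2.1}$$

$$\tilde B\mid Y,\tilde\Sigma\ \sim\ N_{pm}\big(\hat B,\tilde\Sigma\otimes(XX')^{-1}\big), \tag{2.2}$$

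$$w_{ji}\mid Y,\tilde\Sigma,\tilde B\ \sim\ N_m(\tilde B'x_i,\tilde\Sigma),\quad\text{independently for } j\le M,\ i\le n. \tag{2.3}$$

The matrices $W_j=(w_{j1},\dots,w_{jn})$ are released. In the notation of [10], (2.1) reads $\tilde\Sigma\mid Y\sim W_m^{-1}((n-p)S,n+\alpha-p)$. When $M=1$ the scheme is ordinary PPS.

### 2.1. THE FIRST PROCEDURE

Let $B_j^\bullet$ and $S_j^\bullet$ be the estimators (1.1) computed from $W_j$, and put

$$\overline B^\bullet_M=\frac1M\sum_{j=1}^M B_j^\bullet,\qquad \overline S^\bullet_M=\frac1M\sum_{j=1}^M S_j^\bullet,\qquad \nu=M(n-p).$$

The parameter of interest is $C=AB$, where $A$ is a fixed $k\times p$ matrix of rank $k$ and $m\le k\le p$. Define

$$H=(A\overline B^\bullet_M-C)'\{A(XX')^{-1}A'\}^{-1}(A\overline B^\bullet_M-C),\qquad T^\bullet_{M,C}=\frac{|H|}{|\nu\overline S^\bullet_M|}. \tag{2.4}$$

The choice $A=I_p$ gives the statistic $T^\bullet_M$ of [10]. Inference rests on two conclusions.

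1. The distribution of $T^\bullet_{M,C}$ is free of $B$ and $\Sigma$, and can be simulated from $F$ and Wishart variables.
2. If $\delta$ is its $(1-\gamma)$-quantile, then $\{C:T^\bullet_{M,C}\le\delta\}$ has coverage exactly $1-\gamma$. Rejecting $C=C_0$ when $C_0$ lies outside this set gives a test of size $\gamma$.

Both follow from the next two theorems, which are numbered as in [10].

**Theorem 2.1.** *(a) Given $\tilde\Sigma$, the estimators $\overline B^\bullet_M$ and $\overline S^\bullet_M$ are independent, with*

$$\overline B^\bullet_M\mid\tilde\Sigma\sim N_{pm}\big(B,(c\tilde\Sigma+\Sigma)\otimes(XX')^{-1}\big),\qquad \nu\overline S^\bullet_M\mid\tilde\Sigma\sim W_m(\tilde\Sigma,\nu).$$

*(b) Up to a constant free of $B$ and $\Sigma$, the density of $(\overline B^\bullet_M,\overline S^\bullet_M,\tilde\Sigma^{-1})$ is*

$$\begin{aligned}
&\exp\Big\{-\tfrac12\operatorname{tr}\big[(c\tilde\Sigma+\Sigma)^{-1}(\overline B^\bullet_M-B)'XX'(\overline B^\bullet_M-B)+\nu\tilde\Sigma^{-1}\overline S^\bullet_M\big]\Big\}\\
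&\quad\times\frac{|\overline S^\bullet_M|^{(\nu-m-1)/2}}{|\tilde\Sigma|^{(\nu+n+\alpha)/2-m-1}}\;|\Sigma|^{-n/2}\,\big|c^{-1}\tilde\Sigma^{-1}+\Sigma^{-1}\big|^{-p/2}\,\big|\tilde\Sigma^{-1}+\Sigma^{-1}\big|^{-(\kappa+n-p)/2}.
\end{aligned}$$

*Proof.* Part (a) is proved in Appendix A. Part (b), which is not used elsewhere, is derived from it in Appendix B.1.

**Theorem 2.2 (main theorem).** *Let $\Omega=\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}$. Then*

$$T^\bullet_{M,C}\mid\Omega\ \overset{st}{\sim}\ \left\{\prod_{i=1}^m\frac{k-i+1}{\nu-i+1}F_i\right\}\left|\frac{M+1}{M}I_m+\Omega\right|, \tag{2.5}$$

*where the variables $F_i\sim F_{k-i+1,\,\nu-i+1}$ are independent of one another and of $\Omega$. Moreover,*

$$\Omega\ \overset{st}{\sim}\ A_1^{1/2}A_2^{-1}A_1^{1/2} \tag{2.6}$$

*for independent $A_1\sim W_m(I_m,n+\alpha-p-m-1)$ and $A_2\sim W_m(I_m,n-p)$.*

*Proof.* Given in Appendix A.

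**Remark 2.1.** The case $A=I_p$, $k=p$ is Theorem 2.2 of [10]. The general case is Result 4 in Subsection 2.1 of that paper.

The determinant ratio is not the only pivot available.

**Corollary 2.3.** *The joint distribution of the eigenvalues $\ell_1\ge\dots\ge\ell_m$ of $H(\overline S^\bullet_M)^{-1}$ is free of $B$ and $\Sigma$. In particular, the following statistics are pivotal:*

$$\prod_i(1+\ell_i)^{-1},\qquad \sum_i\ell_i,\qquad \sum_i\frac{\ell_i}{1+\ell_i},\qquad \ell_1.$$

*Proof.* Given in Appendix B.2.

**Remark 2.2.** For $A=I_p$ these are the four adapted classical criteria that [10, Subsection 2.1 and Appendix B.3] reports to be non-pivotal. The reason given there is that $\Sigma$ cannot be eliminated from $\tilde\Sigma^{-1/2}(2\tilde\Sigma+\Sigma)^{1/2}$. However, the distribution of $\tilde\Sigma$ also depends on $\Sigma$, and the two effects cancel in the eigenvalues. Differences between the simulated curves in that appendix therefore cannot reflect differences between the exact distributions.

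### 2.2. THE SECOND PROCEDURE

The second procedure of [10] keeps $\overline B^\bullet_M$ and changes the estimator of $\Sigma$. With $\overline W=M^{-1}\sum_jW_j$, define $S^\bullet_{comb}$ by

$$(Mn-p)S^\bullet_{comb}=\sum_{j=1}^M(W_j-\overline W)(W_j-\overline W)'+M(\overline W-\overline B^{\bullet\prime}_MX)(\overline W-\overline B^{\bullet\prime}_MX)'. \tag{2.7}$$

**Corollary 2.4.** *Theorems 2.1 and 2.2 and Corollary 2.3 remain true when $\overline S^\bullet_M$ is replaced by $S^\bullet_{comb}$ and $\nu$ by $Mn-p$, both in their statements and in (2.4).*

*Proof.* Given in Appendix A.

**Remark 2.3.** This contains Corollaries 2.3 and 2.4 of [10]. The degrees of freedom $M(n-p)$ printed in the first of these should read $Mn-p$, as in the proof given there.

## 3. COMPARISON WITH THE DENSITY-BASED PROOF

Table 1 lists the work each proof does to reach Theorem 2.2.

**Table 1:** The steps of the two proofs.

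| Step | Proof in [10] | Present proof |
|---|---|---|
| Law of the estimators given $\tilde\Sigma$ | Multiply three densities, complete two matrix squares, and integrate out $\tilde B$, $\hat B$ and $S$ | Add three independent normal matrices |
| Product of $F$ variables | Chi-square factorization of Wishart determinants | The same |
| Law of $\Omega$ | Integrate out $\overline B^\bullet_M$ and $\overline S^\bullet_M$, change variables, and identify the density by a cited theorem on Wishart ratios | Define $A_1,A_2$ from $S,\tilde\Sigma$, and use rotation invariance |

The statements of Theorems 2.1 and 2.2, the conditioning on $\tilde\Sigma$, the matrix $\Omega$, the middle step of the table and the stacking of datasets used for Corollary 2.4 all come from [10]. The three normal summands also appear there, at the level of variances only (Appendix B.3). What is added here is that their conditional independence, together with an explicit choice of $A_1$ and $A_2$, replaces the whole density calculation.

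The techniques are classical. Dawid [1] and Eaton [3, Chapter 8] develop matrix distributions through representations and invariance. Wishart ratios were studied by Olkin and Rubin [14], and their description as Wishart mixtures of Wisharts is discussed by Mulder and Pericchi [13]. Klein, Moura and Sinha [5] use nested Wishart matrices to describe pivots under Plug-in Sampling. For the original data, the invariance behind Corollary 2.3 is well known; see Dufour and Khalaf [2].

The comparison is with [10] because it contains the only proof of Theorem 2.2 known to me. I have not checked the full texts of [4–7, 9, 11], and I claim no priority for conditioning arguments in the related models treated there.

## 4. CONCLUDING REMARKS

Each part of the FPPS distribution comes from one stage of the sampling scheme. In the covariance $c\tilde\Sigma+\Sigma=\Sigma+\tilde\Sigma+\tilde\Sigma/M$, the three terms are due to the original sample, the posterior draw and the synthesis. Only the last decreases when more datasets are released. The matrix $A_2$ is the standardized residual matrix of the confidential data, and $A_1$ is the standardized posterior draw of the precision matrix. Once these are identified, the joint density is not needed for the main theorem, and it can be recovered afterwards from one Wishart integral.

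## APPENDIX A. Proofs of Theorems 2.1(a) and 2.2 and Corollary 2.4

Write $\mathcal N(\Psi)$ for $N_{pm}(0,\Psi\otimes(XX')^{-1})$. The following standard facts are used [12, Sections 3.2 and 10.1].

**(F1)** In the normal regression model of Section 1, $\hat B-B\sim\mathcal N(\Sigma)$ and $(n-p)S\sim W_m(\Sigma,n-p)$, independently.

**(F2)** If $V\sim W_m(\Psi,d)$ with real $d>m-1$, and $L$ is fixed and nonsingular, then $LVL'\sim W_m(L\Psi L',d)$. For integer $d$, $W_m(\Psi,d)$ is the law of $Z'Z$, where $Z$ has $d$ independent $N_m(0,\Psi)$ rows. Integer degrees of freedom therefore add when independent Wishart matrices with a common scale are summed.

**(F3)** If $V\sim W_m(\Psi,d)$ with integer $d\ge m$, then $|V|/|\Psi|\overset{st}{\sim}\prod_{i=1}^m\chi^2_{d-i+1}$, with independent factors.

**Proof of Theorem 2.1(a).** Split the error as

$$\overline B^\bullet_M-B=\underbrace{(\hat B-B)}_{D_1}+\underbrace{(\tilde B-\hat B)}_{D_2}+\underbrace{(\overline B^\bullet_M-\tilde B)}_{D_3}.$$

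With $\times$ denoting a product of laws,

$$D_1\mid\tilde\Sigma\ \sim\ \mathcal N(\Sigma), \tag{A.1}$$

$$D_2\mid\tilde\Sigma,D_1\ \sim\ \mathcal N(\tilde\Sigma), \tag{A.2}$$

$$(D_3,\nu\overline S^\bullet_M)\mid\tilde\Sigma,D_1,D_2\ \sim\ \mathcal N(\tilde\Sigma/M)\times W_m(\tilde\Sigma,\nu). \tag{A.3}$$

Line (A.1) holds by (F1), because the draw (2.1) depends on $Y$ only through $S$, which is independent of $\hat B$. Line (A.2) follows from (2.2). For (A.3), condition on $(Y,\tilde\Sigma,\tilde B)$. The $W_j$ are then $M$ independent samples from the regression model with parameters $(\tilde B,\tilde\Sigma)$. Apply (F1) to each, average the normal matrices and add the Wishart matrices.

None of the right-hand sides involves $D_1$ or $D_2$. Hence $D_1,D_2,D_3$ and $\overline S^\bullet_M$ are mutually independent given $\tilde\Sigma$, and

$$D_1+D_2+D_3\mid\tilde\Sigma\ \sim\ \mathcal N(\Sigma+\tilde\Sigma+\tilde\Sigma/M)=\mathcal N(c\tilde\Sigma+\Sigma).\qquad\square$$

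**Proof of Theorem 2.2.** *The decomposition (2.5).* Condition on $\tilde\Sigma$, or equivalently on $\Omega$. By Theorem 2.1(a), the matrix

$$Z=\{A(XX')^{-1}A'\}^{-1/2}A(\overline B^\bullet_M-B)$$

has $k$ independent $N_m(0,c\tilde\Sigma+\Sigma)$ rows. So

$$H=Z'Z\sim W_m(c\tilde\Sigma+\Sigma,k)\quad\text{and}\quad\nu\overline S^\bullet_M\sim W_m(\tilde\Sigma,\nu),\quad\text{independently}. \tag{A.4}$$

By (F3),

$$T^\bullet_{M,C}\mid\Omega\ \overset{st}{\sim}\ \frac{|c\tilde\Sigma+\Sigma|}{|\tilde\Sigma|}\prod_{i=1}^m\frac{\chi^2_{k-i+1}}{\chi^2_{\nu-i+1}},$$

where the chi-square variables are independent of one another and of $\Omega$. The first factor equals $|cI_m+\tilde\Sigma^{-1}\Sigma|=|cI_m+\Omega|$, and the $i$-th ratio is $\frac{k-i+1}{\nu-i+1}F_i$. This proves (2.5).

*The law (2.6).* Define

$$A_2=(n-p)\,\Sigma^{-1/2}S\,\Sigma^{-1/2},\qquad A_1=A_2^{1/2}\,\Omega\,A_2^{1/2}.$$

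By (F1) and (F2), $A_2\sim W_m(I_m,n-p)$. By (2.1) and (F2), $\Omega\mid A_2\sim W_m(A_2^{-1},\kappa)$, and so $A_1\mid A_2\sim W_m(I_m,\kappa)$. Thus $A_1$ and $A_2$ are independent and have the stated laws. The symmetric matrices

$$\Omega=A_2^{-1/2}A_1A_2^{-1/2}\qquad\text{and}\qquad\Omega^*=A_1^{1/2}A_2^{-1}A_1^{1/2}$$

are both similar to $A_2^{-1}A_1$, so they have the same eigenvalues. In particular $|cI_m+\Omega|=|cI_m+\Omega^*|$, which already gives the distribution of the pivot.

To see that the matrices themselves have the same law, take $U$ uniform on the orthogonal group and independent of $(A_1,A_2)$. By (F2), replacing $(A_1,A_2)$ with $(UA_1U',UA_2U')$ preserves the law of the pair. It turns $\Omega$ into $U\Omega U'$ and $\Omega^*$ into $U\Omega^*U'$. Given $(A_1,A_2)$, we have $\Omega^*=Q\Omega Q'$ for some orthogonal $Q$, and $UQ$ is again uniform. Therefore

$$\Omega\ \overset{st}{\sim}\ U\Omega U'\ \overset{st}{\sim}\ U\Omega^*U'\ \overset{st}{\sim}\ \Omega^*.\qquad\square$$

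**Proof of Corollary 2.4.** Regress $(W_1,\dots,W_M)$ on $(X,\dots,X)$, a design with $Mn$ columns and Gram matrix $MXX'$. The least squares estimator is $(MXX')^{-1}\sum_jXW_j'=\overline B^\bullet_M$. Since $\sum_j(W_j-\overline W)=0$, the right-hand side of (2.7) equals

$$\sum_{j=1}^M(W_j-\overline B^{\bullet\prime}_MX)(W_j-\overline B^{\bullet\prime}_MX)',$$

the residual sum of squares and products of this regression. Applying (F1) to it, given $(Y,\tilde\Sigma,\tilde B)$, yields (A.3) for $S^\bullet_{comb}$ with $\nu=Mn-p$. The proofs in both appendices use the estimator of $\Sigma$ only through (A.3), so they apply unchanged. $\square$

## APPENDIX B. Details on two complements

### B.1. The joint density in Theorem 2.1(b)

For real $d>m-1$, the $W_m(\Psi,d)$ density at $V$ is

$$|\Psi|^{-d/2}\,|V|^{(d-m-1)/2}\,e^{-\operatorname{tr}(\Psi^{-1}V)/2}$$

times a constant depending only on $m$ and $d$ [12, Section 3.2]. Put $r=n-p$, $V=rS$ and $K=\tilde\Sigma^{-1}$. By (F1) and (2.1), the density of $(V,K)$ is proportional to

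$$|\Sigma|^{-r/2}\,|K|^{(\kappa-m-1)/2}\;|V|^{(\kappa+r-m-1)/2}\,e^{-\operatorname{tr}\{(K+\Sigma^{-1})V\}/2}.$$

As a function of $V$, this is a multiple of the $W_m((K+\Sigma^{-1})^{-1},\kappa+r)$ density. Hence the density of $K$ is proportional to

$$|\Sigma|^{-r/2}\,|\tilde\Sigma|^{-(\kappa-m-1)/2}\,|\tilde\Sigma^{-1}+\Sigma^{-1}|^{-(\kappa+r)/2}.$$

Multiply this by the two conditional densities from part (a). They contribute the exponential in part (b) and the factor

$$|c\tilde\Sigma+\Sigma|^{-p/2}\,|\tilde\Sigma|^{-\nu/2}\,|\overline S^\bullet_M|^{(\nu-m-1)/2}.$$

Now substitute $|c\tilde\Sigma+\Sigma|=c^m|\tilde\Sigma|\,|\Sigma|\,|c^{-1}\tilde\Sigma^{-1}+\Sigma^{-1}|$. The power of $|\Sigma|$ becomes $-(r+p)/2=-n/2$, and that of $|\tilde\Sigma|$ becomes

$$-\frac{\kappa-m-1+p+\nu}{2}=-\left(\frac{\nu+n+\alpha}{2}-m-1\right),$$

as stated. $\square$

### B.2. The classical criteria in Corollary 2.3

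Let $P=\Omega^{1/2}\Sigma^{-1/2}$, so that $P\tilde\Sigma P'=I_m$ and $P\Sigma P'=\Omega$. Given $\Omega$, (A.4) and (F2) show that

$$PHP'\sim W_m(cI_m+\Omega,k)\quad\text{and}\quad\nu P\overline S^\bullet_MP'\sim W_m(I_m,\nu),\quad\text{independently}.$$

By (2.6), the law of $\Omega$ is free of $B$ and $\Sigma$, and hence so is the joint law of these two matrices. Finally,

$$(PHP')(P\overline S^\bullet_MP')^{-1}=P\,H(\overline S^\bullet_M)^{-1}P^{-1}$$

has eigenvalues $\ell_1,\dots,\ell_m$. $\square$
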